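\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\bfw}{\boldsymbol{w}}

\title{Optimal Coalition Structures in Simple Games\\ with Bounded Supermodular Treewidth: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coalition structure generation asks how to split the players of a cooperative game into teams of maximum total value. Igarashi, Izsak, and Elkind showed that for simple games this problem is fixed-parameter tractable in the width of a given tree decomposition of the supermodular dependency graph, assuming oracle access to the game. In this paper, we give a short, self-contained proof of their theorem, including its running time bound. The algorithm repeats a single operation, which merges a leaf of the decomposition into its parent. We also shorten the route to their corollary on weighted voting games: in such a game with supermodular degree $p$, at most $p+1$ players belong to minimal winning coalitions of size two or more, so one bag is enough.
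\end{abstract}

\section{Introduction}
A cooperative game specifies how much each group of agents can earn by working together. When the agents are free to form several teams, a basic task is to find a partition that maximizes the total earnings. In a {\em simple game}, where each team either wins or loses, this means forming as many disjoint winning teams as possible. The task is NP-hard already for weighted voting games.

\citet{IIE} studied it by means of the {\em supermodular dependency graph} of \citet{FI}, which joins two players if one of them can raise the marginal contribution of the other. Their main technical result (Theorem~10 of their paper) concerns a simple game given by an oracle, together with a tree decomposition of this graph that has $m$ bags of at most $k$ players each. It states that an optimal partition can be found in time $O(k^k4^km)$. The proof converts the decomposition into a nice one, establishes a normal form for optimal solutions, and runs a dynamic program whose states are partitions of a bag with some parts marked. Each type of node has its own recurrence.

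\smallskip
\noindent{\bf Our contribution.\ }
We prove this theorem, under the same assumptions, with the bound $O(k^24^km)$. The idea is to list every bag $k$ times and let each copy pick one coalition from among its players. The problem then becomes that of picking disjoint sets, one per node, so as to maximize a sum of table entries. Merging a leaf into its parent gives a smaller problem of exactly this form. Thus there is one recurrence, and it is correct because a leaf bag meets the other bags only inside its parent's bag. We need no nice decomposition and no description of the partial solutions in a subtree.

We then revisit the application to weighted voting games with supermodular degree $p$, which \citet[Corollary~2]{IIE} derive through chordal graphs and clique trees. An exchange argument shows that all minimal winning coalitions other than singletons lie within one set of at most $p+1$ players. This gives an algorithm that performs $O((p+1)n+(p+1)^24^{p+1})$ operations on an $n$-player game and does not need the dependency graph as input. We do not consider the other results of their paper, such as those on the least core and the Shapley value.

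\smallskip
\noindent{\bf Related work.\ }
Our starting point, that minimal winning coalitions are cliques, is due to \citet[Theorem~3]{IIE}. That every clique lies in a bag is a textbook fact \citep[Chapter~12]{Diestel}. We include proofs of both.

The closest algorithms are those for packing cliques of prescribed sizes in graphs of bounded treewidth \citep{vR,EM}. They already use subsets of a bag as states, and their dependence on $k$ is better than ours, so we do not claim single-exponential running time as a new idea. They run on nice decompositions, with a separate argument for each type of node; see Table~\ref{table}. \citet{Voice} work on arbitrary decompositions, with partitions as states, but need to decompose the graph of {\em all} dependencies, which can be much denser than the supermodular one.

Absorbing a leaf into the table of its neighbor is the principle of nonserial dynamic programming \citep{BB} and bucket elimination \citep{Dechter}. For two equal bags, our rule is the splitting step of the classical algorithm for set partitioning \citep{Yeh}. Our reformulation can also be read as a combinatorial auction with nodes as bidders and players as items; auctions of bounded treewidth were studied by \citet{CDS}. What we add to these ideas is a formulation in which one merging rule proves the whole theorem.

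\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
 & \citet{IIE} & Clique packing & This paper\\
\midrule
Decomposition & nice & nice & as given, bags repeated\\
States of a bag & marked partitions & subsets & subsets\\
Update rules & introduce, forget, join & introduce, forget, join & merge\\
Running time & $O(k^k4^km)$ & $2^kn^{O(1)}$ & $O(k^24^km)$\\
\bottomrule
\end{tabular}
\caption{Dynamic programs over a decomposition with $m$ bags of size at most $k$. The clique packing column refers to \citet{vR}, where a clique is admissible according to its size rather than according to an oracle.}
\label{table}
\end{table}

\section{Preliminaries}
A {\em simple game} $(N,v)$ consists of a set $N$ of $n\ge1$ players and a function $v:2^N\to\{0,1\}$ such that $v(\emptyset)=0$ and $v(S)\le v(S')$ whenever $S\subseteq S'$. A {\em coalition} $S\subseteq N$ is {\em winning} if $v(S)=1$ and {\em losing} otherwise. A winning coalition is {\em minimal} if deleting any one member leaves a losing coalition. Every winning coalition contains a minimal one.

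A {\em coalition structure} is a partition $\pi$ of $N$. Its {\em welfare} is $\sum_{S\in\pi}v(S)$, and it is {\em optimal} if no partition has higher welfare.

The {\em weighted voting game} $[N;\bfw;q]$, with weights $w_i\ge0$ and quota $q>0$, is the simple game in which $S$ wins exactly when $w(S):=\sum_{i\in S}w_i\ge q$.

\smallskip
\noindent{\bf Computational setting.\ }
A simple game is accessed through an oracle for $v$, and a weighted voting game through its weights and quota. An oracle query, a table look-up, and an addition or comparison of two numbers each count as one step.

\section{Dependency Graphs of Simple Games}
The {\em supermodular dependency graph} $G^+_v$ has vertex set $N$. Distinct players $i$ and $j$ are adjacent in it if some $S\subseteq N\setminus\{i,j\}$ satisfies
\[
v(S\cup\{i,j\})-v(S\cup\{j\})>v(S\cup\{i\})-v(S).
\]
This condition is symmetric in $i$ and $j$. The {\em supermodular degree} $p$ is the maximum degree of $G^+_v$. The main theorem uses just one property of this graph.

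\begin{lemma}\label{lem:clique}
In a simple game, every minimal winning coalition $M$ is a clique of $G^+_v$.
\end{lemma}
\begin{proof}
For distinct $i,j\in M$, take $S=M\setminus\{i,j\}$. The inequality above reads $1-0>0-0$.
\end{proof}

For weighted voting games we can say more. The next lemma is needed only for Corollary~\ref{cor:wvg}.

\begin{lemma}\label{lem:few}
Consider a weighted voting game $[N;\bfw;q]$ with supermodular degree $p$. List the players of $L=\{\,i\in N\mid w_i<q\,\}$ in order of non-increasing weight. Then every minimal winning coalition contained in $L$ uses only players from the first $p+1$ positions of the list.
\end{lemma}
\begin{proof}
We may assume that $L$ contains a minimal winning coalition. Among the members of all such coalitions, let $z$ be the last one in the list, and let $M\subseteq L$ be a minimal winning coalition containing $z$. As $\{z\}$ is losing, we can pick a heaviest player $h$ of $M\setminus\{z\}$. It suffices to show that $h$ is adjacent to every $j\in L\setminus\{h\}$ with $w_j\ge w_z$, since then the position of $z$ is at most $p+1$.

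If $j\in M$, this is Lemma~\ref{lem:clique}. Otherwise $M'=(M\setminus\{z\})\cup\{j\}$ is winning. Let $P$ be a smallest winning coalition with $\{h,j\}\subseteq P\subseteq M'$. By this choice, $P\setminus\{g\}$ is losing for each $g\in P\setminus\{h,j\}$. The coalition $P\setminus\{j\}$ is losing because it lies in $M\setminus\{z\}$. Finally, $P\setminus\{h\}$ is losing: either it equals $\{j\}$, or $P$ has a third member $g\in M\setminus\{z\}$ and $w(P\setminus\{h\})\le w(P\setminus\{g\})<q$. Hence $P$ is a minimal winning coalition, and $h$ is adjacent to $j$ by Lemma~\ref{lem:clique}.
\end{proof}

\section{Optimal Coalition Structure Generation}
We now turn to the main theorem, beginning with the definition of a tree decomposition.

\begin{definition}
A {\em tree decomposition} of a graph consists of a rooted tree $T$ and a set of vertices $X_t$, called a {\em bag}, for each node $t\in V(T)$, such that
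\begin{enumerate}
\item[(i)] every vertex lies in a bag, and every two adjacent vertices lie in a common bag;
\item[(ii)] $X_t\cap X_u\subseteq X_s$ whenever $s$ is on the path from $t$ to $u$.
\end{enumerate}
Its {\em width} $\tw$ is the size of a largest bag minus one.
\end{definition}

Condition (ii) says that the nodes whose bags contain a given vertex are connected in $T$. It is preserved when a leaf is deleted, and for a leaf $t$ with parent $s$ it gives
\begin{equation}\label{eq:leaf}
X_t\cap X_u\subseteq X_s\qquad\text{for all nodes }u\ne t.
\end{equation}

\begin{lemma}\label{lem:bag}
In a tree decomposition of a graph, every clique $M$ is contained in a bag.
\end{lemma}
\begin{proof}
Any two members of $M$, equal or not, share a bag. We delete leaves while maintaining this property. Let $t$ be a leaf with parent $s$. If some $i\in M$ lies in $X_t\setminus X_s$, then by~\eqref{eq:leaf} no other bag contains $i$, so $M\subseteq X_t$ and we are done. Otherwise $M\cap X_t\subseteq X_s$, and we can delete $t$. If only the root remains, its bag contains $M$.
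\end{proof}

Since $k^2\le k^k$ for every positive integer $k$, the following statement implies Theorem~10 of \citet{IIE}, whose bound is $O(k^k4^k|V(T)|)$.

\begin{theorem}\label{thm:main}
Given oracle access to a simple game $(N,v)$ and a tree decomposition $(T,(X_t)_{t\in V(T)})$ of $G^+_v$ of width $\tw$, one can find an optimal coalition structure in time $O(k^24^k|V(T)|)$, where $k=\tw+1$.
\end{theorem}
\begin{proof}
Attach to each node of $T$ another $k-1$ leaves with the same bag; the result is again a tree decomposition. Give every node $t$ the table $f_t(S)=v(S)$, $S\subseteq X_t$. An {\em allocation} is a choice of pairwise disjoint, possibly empty sets $S_t\subseteq X_t$, one for each node. Its {\em value} is $\sum_tf_t(S_t)$.

\smallskip
{\em Reformulation}: It suffices to find an allocation of maximum value. Indeed, the nonempty sets of an allocation, with the unused players added as singletons, form a coalition structure whose welfare is at least the value of the allocation. Conversely, take any coalition structure and shrink each of its winning coalitions to a minimal one. By Lemmas~\ref{lem:clique} and~\ref{lem:bag}, each of the resulting sets lies in a bag. They are nonempty and disjoint, so a bag contains at most $k$ of them. As each bag occurs at least $k$ times, we can assign them to distinct nodes and assign $\emptyset$ to all other nodes. The value of this allocation equals the welfare we started with.

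\smallskip
{\em Merging}: We find a maximum allocation recursively, for arbitrary tables. If there is only one node, take a largest entry of its table. Otherwise, choose a leaf $t$ with parent $s$, delete $t$, and replace $f_s$ by
\begin{equation}\label{eq:merge}
f'_s(S)=\max\bigl\{\,f_s(A)+f_t(B)\bigm| A\subseteq X_s,\ B\subseteq X_t\setminus A,\ (A\cup B)\cap X_s=S\,\bigr\},\qquad S\subseteq X_s.
\end{equation}
The maximum exists because $(A,B)=(S,\emptyset)$ qualifies. Store a maximizing pair for each $S$.

To see that this step is correct, fix pairwise disjoint sets $S_u\subseteq X_u$ for the nodes $u\ne s,t$, and let $A$, $B$ and $S$ be as in~\eqref{eq:merge}. By~\eqref{eq:leaf}, each $S_u$ can meet $A\cup B$ only inside $X_s$, so
\[
S_u\cap(A\cup B)=S_u\cap S.
\]
Thus the pair $(A,B)$ completes the fixed sets to an allocation before the merge if and only if $S$ completes them to an allocation after it. By~\eqref{eq:merge}, the maximum value is therefore unchanged. We solve the smaller instance and replace the set chosen for $s$ by its stored pair, which gives a maximum allocation for the larger instance.

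\smallskip
{\em Running time}: There are fewer than $k|V(T)|$ merges. Each fills its table in one pass over at most $4^k$ pairs $(A,B)$, spending $O(k)$ time per pair. The resulting bound $O(k^24^k|V(T)|)$ also covers the initial tables, the retrieval of the stored pairs, and the output, as $n\le k|V(T)|$.
\end{proof}

\begin{example}
Take the four-player game of \citet[Example~1]{IIE}, whose minimal winning coalitions are the edges of the cycle $1,2,3,4$, with the bags $X_s=\{1,2,3\}$ and $X_t=\{1,3,4\}$. Neither bag contains two disjoint winning coalitions, so merging the copies changes no table. Merging $t$ into $s$ gives the value $0$ to $\emptyset$ and $\{2\}$, the value $2$ to $\{1,2,3\}$, and the value $1$ to all other subsets of $X_s$. A maximizing pair for $\{1,2,3\}$ is $A=\{1,2\}$, $B=\{3,4\}$, and these two sets form an optimal coalition structure.
\end{example}

For a weighted voting game supplied with its graph $G^+_v$, \citet[Corollary~2]{IIE} obtain the bound $O((p+1)^{p+2}4^{p+1}n)$. By Lemma~\ref{lem:few}, the one-bag case of Theorem~\ref{thm:main} already gives a stronger statement.

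\begin{corollary}\label{cor:wvg}
Given only the weights and the quota of a weighted voting game, one can find an optimal coalition structure in $O((p+1)n+(p+1)^24^{p+1})$ steps, where $p$ is the supermodular degree.
\end{corollary}
\begin{proof}
Let $L=\{\,i\in N\mid w_i<q\,\}$. Starting from $K=\emptyset$, add the players of $L$ to $K$, heaviest first, until
\begin{equation}\label{eq:stop}
v(S)=v(S\cup(L\setminus K))\qquad\text{for all }S\subseteq K.
\end{equation}
Condition~\eqref{eq:stop} holds if and only if every minimal winning coalition $M\subseteq L$ lies in $K$. Indeed, applied to $S=M\cap K$, it shows that $M\cap K$ is winning and hence equals $M$. Conversely, if all such $M$ lie in $K$ and $S\cup(L\setminus K)$ is winning, then a minimal winning subset of this coalition lies in $S$. By Lemma~\ref{lem:few}, the process stops with $|K|\le p+1$. Each round takes $O(n)$ steps to find the next player and $w(L\setminus K)$, and $O((|K|+1)2^{|K|})$ steps to test~\eqref{eq:stop}.

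Now every minimal winning coalition is either a singleton outside $L$ or a subset of $K$. Hence an optimal coalition structure for $K$, together with all other players as singletons, is optimal for $N$. If $K\ne\emptyset$, we find the former by applying Theorem~\ref{thm:main} to the game restricted to $K$, with the single bag $K$. This takes $O((p+1)^24^{p+1})$ steps, including the evaluation of $v$ on all subsets of $K$.
\end{proof}

\section{Conclusions}
We have shown that, given a tree decomposition of the supermodular dependency graph of a simple game, an optimal coalition structure can be found by repeating the bags and merging leaves. For weighted voting games one bag suffices, since all but $p+1$ players either win alone or belong to no minimal winning coalition. It would be interesting to know which other classes of simple games admit a similar bound on the number of relevant players.

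\end{document}
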